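# A Direct Proof of Necessary Optimality Conditions for Multiobjective Bilevel Programs

Claude

*Autonomous unpublished manuscript*

Ye (*Math. Oper. Res.* **36**, 2011) gave stationarity conditions for bilevel programs whose upper-level objective is ordered by a closed preference. The main theorem there assumes smooth data, a lower-level multiplier, a Lipschitz value function, partial calmness, and one of several constraint qualifications. Two of its clauses are false: S-stationarity under MPEC LICQ, and M-stationarity under the lower-level second-order sufficient condition. We refute these two and prove them under additional assumptions. We prove every other clause at full strength by minimizing one sequence of penalty functions. The argument uses no extremal principle, normal cone calculus, or error bound theorem. With the same exceptions, it also yields Ye's theorems for multiobjective programs with complementarity constraints and for the Karush-Kuhn-Tucker (KKT) reformulation.

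*Key words:* multiobjective optimization; preference; bilevel program; partial calmness; quadratic penalty; M-stationarity

*MSC subject classification:* Primary: 90C29, 90C46; secondary: 90C33

## 1. Introduction.

Fix a finite-dimensional space $W$ with an irreflexive relation $\prec$, called the preference. Our subject is the problem

$$
\text{(BLPP)}\qquad \min_{x,y}\ F(x,y)\quad\text{s.t.}\quad y\in S(x),\quad G(x,y)\le 0 .
$$

Here $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $F$ takes values in $W$. The set $S(x)$ consists of the global solutions of

$$
(P_x)\qquad \min_y\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le0,
$$

whose optimal value is denoted by $V(x)$. In any problem with a $W$-valued objective, a feasible point is a *local solution* if no nearby feasible point has a preferred objective value.

**Definition 1.1** (Mordukhovich [9, Definition 5.55]). Put $l(r):=\{w: w\prec r\}$. The preference is *closed around* $\bar r$ if

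- (H1) $r\in\overline{l(r)}$ for every $r$ near $\bar r$;
- (H2) $r\prec s$ implies $\overline{l(r)}\subseteq l(s)$.

As in Ye [13], we assume throughout that the preference is closed around the objective value of the solution under study.

Following the combined approach of Ye and Zhu [14], Ye [13, Theorem 4.1] derives optimality conditions for (BLPP) that involve both $V$ and the KKT system of $(P_x)$. We regard this as the main theorem of [13]. Like its counterpart for the KKT approach [13, Theorem 3.1], it is deduced from a theorem on multiobjective mathematical programs with equilibrium constraints (MPECs) [13, Theorem 2.1]. The proof of that theorem draws on the multiplier rule of Ye and Zhu [15], the calmness calculus of Ioffe and Outrata [5], and the error bound theorems and normal cone formula of Ye [12]. Multiplier rules for general preferences are also given by Mordukhovich et al. [10], through an extremal principle for moving sets, and by Bellaassali and Jourani [1].

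Simpler arguments are known for scalar objectives. Kanzow and Schwartz [6] obtain M-stationarity from enhanced Fritz John conditions. Harder [4] obtains it by taking a convex combination of the multipliers of the branches. Both need a differentiable objective, so neither covers $V$. Mehlitz [8] treats a scalar Lipschitz objective by a quadratic penalty and the limiting sum rule.

Our proof handles the preference, the nonsmoothness, and the constraints together. We minimize the distance from the objective value to a slightly better level set, plus a quadratic penalty on the constraints. Once the penalty is large, that distance is positive at the minimizer. The multipliers are then the residuals of two projections, suitably scaled, and each constraint qualification gives their limit in a few lines.

The ingredients have precedents. The penalty method is that of McShane [7], and the passage to a better level set is used in [10, 15]. The final limit is taken as in the theory of asymptotic stationarity [8]. That error bounds control the size of multipliers is also known; see Gfrerer and Ye [3]. Our contribution is to combine these ideas so that none of the results imported in [13] is needed. An extra term in the penalty function also gives the sign of the value function multiplier, which the argument in [13] does not supply for general preferences.

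The main theorem cannot be proved exactly as printed. Its parts (I), (II)(i)–(iii), and (IV) are proved below with no added assumption. Its parts (III) and (II)(iv) are false, and for them we give counterexamples and restricted versions.

Section 2 contains the penalty argument and its application to MPECs. Section 3 treats the KKT approach. Section 4 contains the main theorem and the counterexamples.

## 2. Preliminaries and a multiplier rule.

All norms are Euclidean. Another norm on $W$ would only rescale the multipliers. We write $\nabla c$ for the Jacobian of a map $c$ and $\operatorname{co}$ for the convex hull.

### 2.1. Normals and subgradients.

A vector $\eta$ is a *proximal normal* to a set $A$ at $v\in A$, written $\eta\in N^\pi(v;A)$, if for some $M>0$
$$\langle\eta,v'-v\rangle\le M\|v'-v\|^2\qquad\forall v'\in A .$$
If $v$ is a point of $A$ nearest to $w$, then expanding $\|w-v\|^2\le\|w-v'\|^2$ shows that $w-v\in N^\pi(v;A)$.

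The *extended normal cone* $N_+(\bar r):=N_+(\bar r;\overline{l(\bar r)})$ consists of all limits of vectors $\lambda_k\in N^\pi(w_k;\overline{l(r_k)})$ with $w_k\to\bar r$ and $r_k\to\bar r$. For the Pareto preference on $\mathbb R^N$ ($w\prec r$ if $w\le r$ and $w\ne r$), it equals $\mathbb R^N_+$.

Let $h$ be a real function that is Lipschitz near $\bar z$. A vector $\xi$ is a *proximal subgradient* of $h$ at $z$ if $h(z')\ge h(z)+\langle\xi,z'-z\rangle-M\|z'-z\|^2$ for some $M>0$ and all $z'$ near $z$. The limits of such vectors as $z\to\bar z$ form the *limiting subdifferential* $\partial h(\bar z)$. Its convex hull is the *Clarke generalized gradient* $\partial^ch(\bar z)$.

The next fact is standard (see [9, Chapter 1]). We include its short proof.

**Lemma 2.1.** *Let $h$ be Lipschitz near $\bar z$, and let $z_k\to\bar z$, $\xi_k\to\xi$, and $0<\varepsilon_k\to0$. Suppose that for each $k$*
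$$h(z)\ge h(z_k)+\langle\xi_k,z-z_k\rangle-\varepsilon_k\|z-z_k\|\quad\text{for all } z \text{ near } z_k .$$
*Then $\xi\in\partial h(\bar z)$.*

**Proof.** Choose $\delta_k\in(0,1/k)$ so that the inequality holds on the ball $\|z-z_k\|\le2\delta_k$. Let $z_k'$ minimize $h(z)-\langle\xi_k,z\rangle+(\varepsilon_k/\delta_k)\|z-z_k\|^2$ on that ball. Comparison with $z_k$ gives $\|z_k'-z_k\|\le\delta_k$, so $z_k'$ is an interior point. Hence $\xi_k-2(\varepsilon_k/\delta_k)(z_k'-z_k)$ is a proximal subgradient of $h$ at $z_k'$. It lies within $2\varepsilon_k$ of $\xi_k$. □

### 2.2. The penalty argument.

Consider the problem
$$\min\ \Phi(z)\quad\text{s.t.}\quad z\in Z:=\{z: c(z)\in D\},\tag{1}$$
where $z$ and $c(z)$ lie in Euclidean spaces, $\Phi$ is $W$-valued, and $D$ is closed. The auxiliary function $\theta$ below will be zero in all applications except Theorem 4.1.

**Theorem 2.1.** *Let $\bar z$ be a local solution of* (1), *with $\Phi$ Lipschitz and $c$ of class $C^1$ near $\bar z$, and with $\prec$ closed around $\bar r:=\Phi(\bar z)$. Let $\theta$ be a real function, Lipschitz near $\bar z$, with $\theta(z)\ge\theta(\bar z)=0$ for $z\in Z$ near $\bar z$. Let $\Lambda$ be a closed cone that contains $N^\pi(v;D)$ for all $v\in D$ near $c(\bar z)$. Assume one of the following.*

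- (CQ1) *The only $\eta\in\Lambda$ with $\nabla c(\bar z)^T\eta=0$ is $\eta=0$.*
- (CQ2) *The map $c$ is affine and $\Lambda$ is a finite union of polyhedral cones.*
- (CQ3) *For some $\kappa>0$, $\operatorname{dist}(z,Z)\le\kappa\operatorname{dist}(c(z),D)$ for all $z$ near $\bar z$.*

*Then there are a unit vector $\lambda\in N_+(\bar r)$ and $\eta\in\Lambda$ such that*
$$0\in\partial\big(\langle\lambda,\Phi\rangle+\theta\big)(\bar z)+\nabla c(\bar z)^T\eta .\tag{2}$$

**Proof.** Fix a closed ball $B$ about $\bar z$ on which the local hypotheses hold. Let $L$ be a Lipschitz constant for both $\Phi$ and $\theta$ on $B$, and put $\rho(z):=\operatorname{dist}(c(z),D)$.

*Step 1: Minimize.* By (H1) there are $r_k\prec\bar r$ with $r_k\to\bar r$ and $r_k\in A_k:=\overline{l(r_k)}$. By (H2), $A_k\subseteq l(\bar r)$. Optimality of $\bar z$ therefore gives $\rho>0$ on the compact set $\{z\in B:\Phi(z)\in A_k\}$. Choose $t_k\ge k$ so large that
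$$J_k(z):=\operatorname{dist}(\Phi(z),A_k)+\theta(z)+\|z-\bar z\|^2+t_k\rho(z)^2$$
exceeds $\|r_k-\bar r\|$ on that set. Let $z_k$ minimize $J_k$ over $B$. Since
$$J_k(z_k)\le J_k(\bar z)\le\|r_k-\bar r\|,$$
we have $\Phi(z_k)\notin A_k$. The same inequality shows that every cluster point $z'$ of $(z_k)$ satisfies $\rho(z')=0$ and $\theta(z')+\|z'-\bar z\|^2\le0$. As $\theta\ge0$ on $Z\cap B$, it follows that $z_k\to\bar z$.

*Step 2: Read off the multipliers.* Let $w_k\in A_k$ be nearest to $\Phi(z_k)$, and let $v_k\in D$ be nearest to $c(z_k)$. Because $r_k\in A_k$ and $c(\bar z)\in D$, we have $w_k\to\bar r$ and $v_k\to c(\bar z)$. Thus, for large $k$, the point $z_k$ is interior to $B$ and
$$\lambda_k:=\frac{\Phi(z_k)-w_k}{\|\Phi(z_k)-w_k\|}\in N^\pi(w_k;A_k),\qquad \eta_k:=2t_k\big(c(z_k)-v_k\big)\in\Lambda .$$
Put $\xi_k:=-\nabla c(z_k)^T\eta_k-2(z_k-\bar z)$.

The two distances in $J_k(z)$ are at most $\|\Phi(z)-w_k\|$ and $\|c(z)-v_k\|$, with equality at $z=z_k$. The norm is differentiable at $\Phi(z_k)-w_k\neq0$ with gradient $\lambda_k$, and $\Phi$ is Lipschitz. So for fixed $k$, as $z\to z_k$,
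$$
0\le J_k(z)-J_k(z_k)\le\langle\lambda_k,\Phi(z)-\Phi(z_k)\rangle+\theta(z)-\theta(z_k)-\langle\xi_k,z-z_k\rangle+o(\|z-z_k\|).
$$
In particular $\|\xi_k\|\le2L$. Pass to a subsequence along which $\xi_k\to\xi$ and $\lambda_k\to\lambda$. Then $\lambda$ is a unit vector in $N_+(\bar r)$.

Replacing $\lambda_k$ by $\lambda$ in the last display costs at most $L\|\lambda_k-\lambda\|\,\|z-z_k\|$. Hence Lemma 2.1 applies with $\varepsilon_k=L\|\lambda_k-\lambda\|+1/k$, and we have
$$\xi\in\partial\big(\langle\lambda,\Phi\rangle+\theta\big)(\bar z),\qquad \nabla c(z_k)^T\eta_k\to-\xi .\tag{3}$$

*Step 3: Use the constraint qualification.* It remains to show that $-\xi\in\nabla c(\bar z)^T\Lambda$.

Under (CQ2), $\nabla c$ is constant and $\nabla c(\bar z)^T\Lambda$ is a finite union of finitely generated cones. This set is closed, so (3) gives the claim. In the other two cases it suffices to show that $(\eta_k)$ is bounded, for then any cluster point serves as $\eta$.

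Under (CQ1), suppose that $\|\eta_k\|\to\infty$ along a subsequence. By (3), a cluster point of $\eta_k/\|\eta_k\|$ is a unit vector of $\Lambda$ annihilated by $\nabla c(\bar z)^T$, a contradiction.

Under (CQ3), let $z_k'\in Z$ be nearest to $z_k$. For large $k$ such a point exists and lies in $B$. The sum of the first three terms of $J_k$ has a Lipschitz constant $L'$ on $B$ that is independent of $k$. Thus $J_k(z_k)\le J_k(z_k')$ gives
$$t_k\rho(z_k)^2\le L'\|z_k-z_k'\|\le L'\kappa\rho(z_k),$$
and so $\|\eta_k\|=2t_k\rho(z_k)\le2L'\kappa$. □

### 2.3. Optimality conditions for MPECs.

An MPEC is problem (1) with the constraints
$$a(z)\le0,\qquad b(z)=0,\qquad(\sigma_i(z),\tau_i(z))\in\Omega:=\{(s,t)\in\mathbb R^2_-:st=0\}\quad\forall i .$$
Thus $c=(a,b,\sigma,\tau)$, and $D$ is a product of copies of $\mathbb R_-$, $\{0\}$, and $\Omega$. The complementary functions of [13, §2.2] are $-\sigma$ and $-\tau$. Let $I_0:=\{i:\sigma_i(\bar z)=\tau_i(\bar z)=0\}$.

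**Definition 2.1** (Stationarity). Consider the vectors $\eta=(\eta^a,\eta^b,\eta^\sigma,\eta^\tau)$ satisfying
$$\eta^a\ge0,\qquad \eta_j=0\ \text{ for every component } j \text{ with } c_j(\bar z)\ne0 .\tag{4}$$
Each of the following cones is defined by (4) and a further condition.

- $\Lambda_{\mathrm C}$: $\eta_i^\sigma\eta_i^\tau\ge0$ for each $i\in I_0$.
- $\Lambda_{\mathrm M}$: for each $i\in I_0$, either $\eta_i^\sigma\eta_i^\tau=0$ or both factors are positive.
- $\Lambda_{\mathrm S}$: $\eta_i^\sigma\ge0$ and $\eta_i^\tau\ge0$ for each $i\in I_0$.
- $\Lambda_{P,Q}$, for a partition $(P,Q)$ of $I_0$: $\eta_i^\sigma\ge0$ on $P$ and $\eta_i^\tau\ge0$ on $Q$.

The point $\bar z$ is *C-, M-,* or *S-stationary* if (2) holds with a unit vector $\lambda\in N_+(\bar r)$ and with $\eta$ in the corresponding cone. It is *P-stationary* if such multipliers exist for each cone $\Lambda_{P,Q}$.

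For $\theta=0$ these are the notions of [13, Definition 2.5].

**Definition 2.2** (Constraint qualifications). *NNACMCQ* and *NNAMCQ* are (CQ1) for $\Lambda_{\mathrm C}$ and $\Lambda_{\mathrm M}$, respectively. The *error bound CQ* is (CQ3). *MPEC LICQ* means that the components of $c$ vanishing at $\bar z$ have linearly independent gradients there.

On the *branch* $(P,Q)$, regard the active $a_j$, the $\sigma_i$ with $i\in P$, and the $\tau_i$ with $i\in Q$ as inequalities. Regard the other components of $c$ vanishing at $\bar z$ as equations. *Piecewise MFCQ* means that on each branch the equation gradients are linearly independent, and some direction orthogonal to them has a negative inner product with every inequality gradient.

These agree with [13, Definition 2.6]. The error bound is written there as $\operatorname{dist}(z,Z)\le\kappa\|p\|$ for $z$ near $\bar z$ and small $p$ with $c(z)+p\in D$. Taking the shortest such $p$ gives (CQ3).

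**Theorem 2.2.** *Let $\bar z$ be a local solution of the MPEC, with $\Phi$, $c$, $\theta$, and $\prec$ as in Theorem 2.1.*

(I) *NNACMCQ implies that $\bar z$ is C-stationary.*

(II) *Each of the following implies that $\bar z$ is M-stationary:* (i) *NNAMCQ;* (ii) *$c$ is affine;* (iii) *the error bound CQ.*

(III′) *MPEC LICQ implies that $\bar z$ is M- and P-stationary. It implies S-stationarity if, in addition, $(W,\prec)=(\mathbb R,<)$ and $\partial(\Phi+\theta)(\bar z)$ is a singleton.*

(IV) *If $c$ is affine or piecewise MFCQ holds, then $\bar z$ is P-stationary.*

**Proof.** Let $\eta\in N^\pi(v;D)$ with $v$ near $c(\bar z)$. If the coordinate $v_j$ can be decreased slightly without leaving $D$, then $\eta_j\ge0$. If it can be moved both ways, then $\eta_j=0$. Every negative coordinate can be moved both ways. Every $a$-coordinate can be decreased, and so can either coordinate of a complementary pair equal to $(0,0)$. Hence $\eta\in\Lambda_{\mathrm M}$.

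The cone $\Lambda_{\mathrm M}$ is a finite union of polyhedral cones, so Theorem 2.1 gives (II). Since $\Lambda_{\mathrm M}\subseteq\Lambda_{\mathrm C}$, part (I) follows from (II)(i).

For (IV), let $D_{P,Q}$ be the set of points of $D$ whose $\tau$-coordinates vanish on $P$ and whose $\sigma$-coordinates vanish on $Q$. The point $\bar z$ remains a local solution when $D$ is replaced by $D_{P,Q}$. The same coordinate test puts the proximal normals to $D_{P,Q}$ near $c(\bar z)$ in $\Lambda_{P,Q}$. If $c$ is affine, (CQ2) holds. Under piecewise MFCQ, suppose that $\nabla c(\bar z)^T\eta=0$ with $\eta\in\Lambda_{P,Q}$. Pairing with the MFCQ direction shows that the inequality multipliers vanish, and linear independence then gives $\eta=0$. So (CQ1) holds. In either case Theorem 2.1 applies.

Under MPEC LICQ, $\nabla c(\bar z)^T$ is injective on the vectors satisfying (4). Thus (CQ1) holds for $\Lambda_{\mathrm M}$ and for every $\Lambda_{P,Q}$. Under the additional assumptions of (III′), $\lambda=1$ and (2) determines $\eta$ uniquely. This $\eta$ lies in $\Lambda_{I_0,\emptyset}\cap\Lambda_{\emptyset,I_0}=\Lambda_{\mathrm S}$. □

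**Remark 2.1.** With $\theta=0$, parts (I), (II), and (IV) are those of [13, Theorem 2.1]. The uniqueness argument for (III′) is the classical one for smooth scalar MPECs; see Scheel and Scholtes [11].

## 3. The KKT reformulation.

From now on, $(\bar x,\bar y)$ is a local solution of (BLPP), near which $G$ is $C^1$ and $f,g$ are $C^2$. We assume that $\bar u$ is a KKT multiplier of $(P_{\bar x})$ at $\bar y$. Put $z=(x,y,u)$, $\bar z=(\bar x,\bar y,\bar u)$, and
$$c=(a,b,\sigma,\tau):=\big(G,\ \nabla_yf+u\nabla_yg,\ g,\ -u\big),\tag{5}$$
where $u\nabla_yg:=\sum_iu_i\nabla_yg_i$. Then $Z$ is described by $G\le0$ and the lower-level KKT system. If $\nabla_yf$, $g$, and $G$ are affine, so is $c$.

Write $\eta=(\eta^G,\beta,\eta^g,\eta^u)$. With derivatives evaluated at $(\bar x,\bar y)$, the $(x,y)$-component of $\nabla c(\bar z)^T\eta$ is
$$E(\eta):=\nabla(\nabla_yf+\bar u\nabla_yg)^T\beta+\nabla g^T\eta^g+\nabla G^T\eta^G .$$
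Its $u$-component vanishes exactly when
$$\eta^u=\nabla_yg\,\beta .\tag{6}$$
For $\Phi=F$ and $\theta=0$, condition (2) therefore consists of (6) and
$$0\in\partial\langle\lambda,F\rangle(\bar x,\bar y)+E(\eta).$$
Eliminating $\eta^u$ by (6) turns Definition 2.1 into [13, Definition 3.1]. It also turns NNACMCQ and NNAMCQ into the hypotheses of parts (I) and (II)(i) of [13, Theorems 3.1 and 4.1].

**Theorem 3.1.** *In the setting above, let $F$ be Lipschitz near $(\bar x,\bar y)$. Suppose that for $(x,y)$ near $(\bar x,\bar y)$, the KKT condition of $(P_x)$ at $y$ implies $y\in S(x)$. Then all assertions of Theorem 2.2 hold at $\bar z$ for the system* (5), *with $\Phi=F$ and $\theta=0$.*

**Proof.** If $z\in Z$ is near $\bar z$, then $(x,y)$ is feasible for (BLPP). So $\bar z$ is a local solution of (1). □

Part (II)(iv) of [13, Theorems 3.1 and 4.1] concerns the case without the constraint $G\le0$. Let $I_+:=\{i:\bar u_i>0\}$ and $H:=\nabla_y^2(f+\sum_i\bar u_ig_i)(\bar x,\bar y)$. That part asserts M-stationarity whenever $\langle v,Hv\rangle>0$ for all $v\ne0$ with $(\nabla_yg\,v)_i=0$ on $I_+$ and $(\nabla_yg\,v)_i\le0$ on $I_0$. Example 4.3 below refutes it. The following substitute is a variant of [15, Theorem 5.3(c)].

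**Proposition 3.1.** *Suppose that the constraint $G\le0$ is absent and that the full gradients $\nabla g_i(\bar x,\bar y)$, $i\in I_+\cup I_0$, are linearly independent. Suppose also that $H$ is positive definite on $\{v:(\nabla_yg\,v)_i=0,\ i\in I_+\}$. Then NNAMCQ holds for* (5).

**Proof.** Let $\eta\in\Lambda_{\mathrm M}$ satisfy $E(\eta)=0$ and (6). Pairing the $y$-component of $E(\eta)$ with $\beta$ gives
$$\langle\beta,H\beta\rangle+\sum_i\eta_i^g\eta_i^u=0 .$$
Each product in the sum is nonnegative, and $(\nabla_yg\,\beta)_i=\eta_i^u=0$ on $I_+$. Hence $\beta=0$ and $\eta^u=0$. Linear independence now gives $\eta^g=0$. □

## 4. The combined approach.

Keep the setting of §3, with $W=\mathbb R^N$ and $F$ of class $C^1$ near $(\bar x,\bar y)$. The KKT condition need no longer be sufficient for lower-level optimality. Put
$$\psi(z):=f(x,y)-V(x),\qquad e:=(1,\dots,1)\in\mathbb R^N .$$
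The combined problem is to minimize $F$ over $\{z\in Z:\psi(z)\le0\}$.

**Definition 4.1** ([13, Definitions 4.1 and 4.2]). The combined problem is *partially calm* at $\bar z$ if, for some $\mu>0$, $\bar z$ is a local solution of the problem of minimizing $F+\mu\psi e$ over $Z$.

The point $\bar z$ is C-, M-, S-, or P-stationary *based on the value function* if Definition 2.1 is satisfied with $\bar r=F(\bar x,\bar y)$ and with (2) replaced by (6) and
$$0\in\nabla F(\bar x,\bar y)^T\lambda+\nu\big[\nabla f(\bar x,\bar y)-\partial^cV(\bar x)\times\{0\}\big]+E(\eta)\quad\text{for some }\nu\ge0 .\tag{7}$$

**Theorem 4.1.** *Let $(\bar x,\bar y)$ be a local solution of* (BLPP), *with $W=\mathbb R^N$ and $\prec$ closed around $F(\bar x,\bar y)$. Let $F,G$ be $C^1$ and $f,g$ be $C^2$ near $(\bar x,\bar y)$, and let $\bar u$ be a KKT multiplier of $(P_{\bar x})$ at $\bar y$. Assume that $V$ is Lipschitz near $\bar x$ and that the combined problem is partially calm at $\bar z$. Then the following hold, where the constraint qualifications refer to* (5) *and stationarity is based on the value function.*

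(I) *NNACMCQ implies that $\bar z$ is C-stationary.*

(II) *Each of the following implies that $\bar z$ is M-stationary:* (i) *NNAMCQ;* (ii) *$\nabla_yf$, $g$, $G$ are affine;* (iii) *the error bound CQ;* (iv′) *the hypotheses of Proposition 3.1.*

(III′) *MPEC LICQ implies that $\bar z$ is M- and P-stationary. It implies S-stationarity if, in addition, $(W,\prec)=(\mathbb R,<)$ and $\partial^cV(\bar x)$ is a singleton.*

(IV) *If $\nabla_yf$, $g$, $G$ are affine or piecewise MFCQ holds, then $\bar z$ is P-stationary.*

**Proof.** By the definition of $V$, we have $\psi\ge0$ on $Z$ and $\psi(\bar z)=0$. Theorem 2.2 therefore applies with
$$\Phi:=F+\mu\psi e,\qquad\theta:=\mu\sqrt N\,\psi ,$$
and $\Phi(\bar z)=F(\bar x,\bar y)$. For any unit vector $\lambda$,
$$\langle\lambda,\Phi\rangle+\theta=\langle\lambda,F\rangle+\nu(f-V),\qquad\nu:=\mu\big(\langle\lambda,e\rangle+\sqrt N\big)\ge0 .$$
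Recall that $\partial\subseteq\partial^c$, and that $\partial^c(h_1-\nu h_2)=\nabla h_1-\nu\,\partial^ch_2$ when $h_1$ is $C^1$ and $h_2$ is locally Lipschitz (Clarke [2, §2.3]). Hence (2) implies (6) and (7).

Each assertion now follows from the corresponding one in Theorem 2.2. For (iv′), use Proposition 3.1. For the last claim of (III′), the rule just recalled shows that $\partial(\Phi+\theta)(\bar z)$ is a singleton. □

**Remark 4.1.** Taking $\theta=0$, as is done in effect in [13], produces the coefficient $\mu\langle\lambda,e\rangle$ in (7). This is nonnegative for the Pareto preference, but it can be negative for a general closed preference. The term $\theta$ closes that gap.

The weak calmness theorem of [13] follows from the same multiplier rule, by the linearization used there. Let $T$ be the closed cone that coincides with $D-c(\bar z)$ near the origin. For $d=(d_x,d_y,d_u)$, the conditions $\nabla c(\bar z)d\in T$ and $\nabla c(\bar z)d\in\operatorname{co}T$ describe the MPEC linearization cone and the ordinary linearization cone, respectively.

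**Theorem 4.2.** *In the setting of this section, let $\prec$ be the Pareto preference, let $\mu\ge0$, and let $\Xi\subseteq\mathbb R^n$ be nonempty and compact. Put*
$$\Phi(d):=\nabla F(\bar x,\bar y)(d_x,d_y)+\mu\Big[\langle\nabla f(\bar x,\bar y),(d_x,d_y)\rangle-\min_{\xi\in\Xi}\langle\xi,d_x\rangle\Big]e .$$
*Suppose that no $d$ with $\nabla c(\bar z)d\in T$ satisfies $\Phi(d)\prec0$. Then the M- and P-conditions of Definition 4.1 hold with $\operatorname{co}\Xi$ in place of $\partial^cV(\bar x)$, with $\nu=\mu$, and with $\lambda\ge0$ normalized by $\langle\lambda,e\rangle=1$. If the hypothesis holds with $\operatorname{co}T$ in place of $T$, so does the S-condition.*

**Proof.** Apply Theorem 2.1 under (CQ2) at $d=0$, with $\theta=0$ and the linear constraint map $\nabla c(\bar z)$. Use in turn the sets $D-c(\bar z)$, $D_{P,Q}-c(\bar z)$, and $\operatorname{co}T$, with the cones $\Lambda_{\mathrm M}$, $\Lambda_{P,Q}$, and $\Lambda_{\mathrm S}$. The last choice passes the coordinate test in the proof of Theorem 2.2, because $\operatorname{co}\Omega=\mathbb R^2_-$.

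Rescale the multipliers so that $\langle\lambda,e\rangle=1$. Then $\langle\lambda,\Phi\rangle$ is the support function of the compact convex set
$$\big(\nabla F^T\lambda+\mu[\nabla f-\operatorname{co}\Xi\times\{0\}]\big)\times\{0\},$$
and this set is its subdifferential at $0$. □

**Remark 4.2.** Let $\Xi$ be the set of vectors $\nabla_xf(\bar x,y')+u'\nabla_xg(\bar x,y')$, where $y'\in S(\bar x)$ and $u'$ is a KKT multiplier at $y'$. Writing a point of $\operatorname{co}\Xi$ as a convex combination of $n+1$ points of $\Xi$ gives [13, Theorem 4.3], in which $\Xi$ is assumed nonempty and compact. The choice $\Xi=\partial^cV(\bar x)$ gives the Pareto case of [13, Theorem 4.2]. We make no claim about that theorem for other preferences.

We close by refuting the two remaining clauses. None of the examples has a constraint $G\le0$, and scalar objectives are ordered by $<$.

**Example 4.1** (MPEC LICQ does not imply S-stationarity). With the Pareto preference on $\mathbb R^2$, let
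$$F=(2x-y,\,-x-y),\qquad f=\tfrac12(y-x)^2,\qquad g=-y .$$
Then $S(x)=\{\max(x,0)\}$ and $V(x)=\frac12\min(x,0)^2$. At feasible points, $F=(x,-2x)$ for $x\ge0$ and $F=(2x,-x)$ for $x\le0$. So the origin is a solution, with $\bar u=0$. The KKT condition characterizes $S(x)$. Hence $\psi=0$ on $Z$, and partial calmness holds.

The constraint gradients $(-1,1,-1)$, $(0,-1,0)$, $(0,0,-1)$ are independent, so MPEC LICQ holds. Equation (6) reads $\eta^u=-\beta$. For every $\nu$, the $y$-component of (7) then gives
$$\eta^g+\eta^u=-(\lambda_1+\lambda_2)<0 .$$
Thus $\bar z$ is not S-stationary, and part (III) of each of [13, Theorems 2.1, 3.1, and 4.1] fails.

The error originates in [13, Proposition 2.2], which gives limiting normals the S-type signs. The vector $(0,-1)$ is a proximal normal to $\Omega$ at $(s,0)$ for every $s<0$. It is therefore a limiting normal at the origin, and it does not have those signs.

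**Example 4.2** (A scalar objective is not enough in Theorem 4.1(III′)). Let $y\in\mathbb R^2$ and
$$F=x-2y_1,\qquad f=\tfrac12(y_1-x)^2+xy_2+y_2^2(y_2^2-1)^2,\qquad g=-y_1 .$$
Here $V(x)=\frac12\min(x,0)^2+\omega(x)$, where $\omega(x):=\min_t\{xt+t^2(t^2-1)^2\}$. The function $\omega$ is finite and concave, hence locally Lipschitz. Moreover $\omega(0)=0$ and $\omega(x)\le-|x|$.

On $Z$ we have $y_1=\max(x,0)$. So $F=-|x|$ there, and $\psi\ge|x|/2$ when $|y_2|\le\frac12$. Therefore $F+2\psi\ge0$ on $Z$ near $\bar z=0$. Every lower-level solution satisfies the KKT condition, so the origin is a local solution of (BLPP), and partial calmness holds.

The constraint gradients $(-1,1,0,-1)$, $(1,0,2,0)$, $(0,-1,0,0)$, $(0,0,0,-1)$ are independent. Yet (6) and the $y_1$-component of (7) give $\eta^g+\eta^u=-2$, which excludes S-stationarity.

**Example 4.3** (The second-order condition does not imply M-stationarity). Let $y\in\mathbb R^2$ and
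$$F=y_1,\qquad f=\tfrac12y_1^2+\tfrac12(y_2-1)^2,\qquad g=(y_2,\ y_2+xy_1).$$
Each $(P_x)$ is a strongly convex quadratic program with $S(x)=\{0\}$ and $V(x)=\frac12$. The KKT condition characterizes $S(x)$, so $F=\psi=0$ on $Z$. Thus $(\bar x,\bar y)=0$ is a solution, and partial calmness holds.

Take the multiplier $\bar u=(0,1)$. Then $H$ is the identity matrix. For every $\nu$, the $x$- and $y_1$-components of (7) read $\beta_1=0$ and $1+\beta_1=0$. Hence part (II)(iv) of [13, Theorems 3.1 and 4.1] fails. Gfrerer and Ye [3, §3] describe related failures of MPEC constraint qualifications when the lower-level multiplier is not unique.

In [13, Theorem 4.1], the clause fails even if one is allowed to choose $\bar u$. Take $y\in\mathbb R$, $F=y$, $f=y^2+xy$, and $g=y^2$. Then $S(x)=\{0\}$, $V=0$, and $F=\psi=0$ on $Z$. At the origin every $\bar u\ge0$ is a multiplier, with $H=2+2\bar u>0$. But (7) requires both $\beta=0$ and $1+H\beta=0$.
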